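# A SPEED LIMIT FOR CONTINUOUS-TIME DISTRIBUTED GRADIENT DYNAMICS WITH ARBITRARY NONNEGATIVE GAINS ON UNDIRECTED SWITCHING NETWORKS

Claude

*Autonomous unpublished manuscript*

The first-order algorithm for continuous-time distributed convex optimization adds to a consensus term a local gradient multiplied by a gain. This paper determines how much the design of gains and of undirected switching can speed it up. We construct convex quadratic costs in the plane, with a strongly convex sum, on which the error decays at best like the reciprocal of the time integral of the Laplacian. The bound holds for all nonnegative gains, even if they differ among agents and use full knowledge of the costs and of the future network. On these costs the average system, with a gain proportional to $1/(t+1)$, is asymptotically optimal up to a factor that can be made arbitrarily close to one. For fast Markovian switching we deduce worst-case rates that are tight up to absolute constants, for smooth convex problems on long horizons and for strongly convex sums with large condition number. For two agents, a second example allows gains of either sign and gives the exact asymptotic constant.

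*Keywords:* distributed convex optimization, lower bound, barrier function, average system, Markovian switching

*Classification:* 93C15, 93A14, 90C25

## 1. INTRODUCTION

In distributed convex optimization, $N$ agents minimize a sum of convex costs while each agent knows one cost and communicates only with its neighbors. The simplest continuous-time scheme, a counterpart of the method of [12], moves each agent toward its neighbors and along its own negative gradient, scaled by a gain $s(t)$. Ni and Wang [14] studied this scheme under fast Markovian switching by comparing it with an average system. They allow any positive gain that vanishes and is not integrable, and they recommend the scheme as simpler than the second-order algorithms of [4, 16]. This leaves a large design freedom, which grows further if every agent chooses its own gain by feedback. The present paper asks whether any use of this freedom can beat the average system with an elementary gain.

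Let us review what is known. Step-size design alone accelerates centralized gradient descent [1]. Its limits are studied in [6, 10] by means of hard functions chosen after the schedule. In the distributed setting, agent-specific and multi-stage step-sizes are considered in [3, 11]. Inserting more and more consensus steps between gradient steps gives convergence that is linear in the number of gradient steps [2], and this too is only a step-size schedule. A lower bound for all gains therefore cannot be taken for granted.

The distributed lower bounds closest to ours are in discrete time. Jakovetić, Xavier and Moura [5] prove an $\Omega(k^{-2/3})$ bound for power-law step-sizes. Koloskova et al. [8] give upper bounds for changing topologies, and a lower bound for a fixed mixing matrix and condition number one. For local SGD, Karimireddy et al. [7] show that heterogeneous costs force a polynomial error term. Woodworth, Patel and Srebro [17] obtain the dependence of this term on smoothness and heterogeneity for fixed step-sizes. In these works the step-size is common to all agents and is not chosen by feedback. In continuous time, [15] gives a qualitative obstruction to exact optimal consensus when the local costs have no common minimizer.

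We treat the gains and the symmetric edge weights as arbitrary nonnegative controls, and prove a lower bound on one fixed instance, at every time (Theorem 3.3). The network enters this bound only through its integrated Laplacian. The average system attains the asymptotic constant up to a factor $1+O(\varepsilon)$, where $\varepsilon$ is a small parameter of the instance (Theorem 3.4). To our knowledge, no earlier rate lower bound for this scheme covers agent-dependent feedback gains.

Rescaling the instance gives worst-case rates for fast Markovian switching (Theorem 3.7). They are $T^{-2/3}$ in value for smooth convex problems on long horizons $T$, and $t^{-1}$ in distance for ill-conditioned strongly convex sums. These expressions are the ones known from [8, 17]. What is new is that no nonnegative gains improve them in continuous time. The basic bound extends to a discrete proximal scheme with small mixing weights, but it fails for the explicit Euler scheme. Section 4 gives a two-agent example in which negative gains do not help either.

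The method is geometric. All trajectories are confined to a convex region whose curved boundary passes through the minimizer. Each agent carries a barrier function for this region, which its own gradient flow cannot increase at any speed. Communication can increase the sum of the barriers, but only at a bounded rate.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1. Problem formulation

Consider the problem

$$\text{minimize}\quad f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $N\ge2$ and each $f_i$ is convex and continuously differentiable. We write $x^*$ for a minimizer and $f^*=f(x^*)$. All agents start from a common point $x_0$.

Fix $K,\zeta,R>0$ and $0\le\mu\le K$. The class $\mathcal P_\mu$ consists of the problems, in any dimension, for which each $\nabla f_i$ is $K$-Lipschitz, $f$ is $\mu$-strongly convex, and some minimizer satisfies

$$\frac1N\sum_{i=1}^N\|\nabla f_i(x^*)\|^2\le\zeta^2,\qquad \|x_0-x^*\|\le R .$$

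The individual costs need not be strongly convex. The class $\mathcal P_0$ is the smooth convex class.

### 2.2. Network structure

The network is given by locally integrable weights $a_{ij}(t)=a_{ji}(t)\ge0$, $i\ne j$. Its Laplacian $L(t)$ satisfies

$$v^TL(t)v=\sum_{i<j}a_{ij}(t)(v_i-v_j)^2 .$$

The basic lower bound needs nothing more. For the comparison with the average system we use the model of [14].

**Assumption 2.1.** $L(t)=L_{\sigma(t/\alpha)}$, where $\alpha>0$ and $\sigma$ is a stationary irreducible Markov chain on $\{1,\dots,S\}$ with generator $\mathcal Q=(q_{kl})$ and invariant distribution $\pi$. The union of the $S$ graphs is connected.

The average Laplacian $\bar L=\sum_k\pi_kL_k$ then has second smallest eigenvalue $\lambda>0$. Define

$$\chi=\min\Big\{\frac{N\max_i v_i^2}{\|v\|^2}:\ \bar Lv=\lambda v,\ v\ne0\Big\}.$$

One always has $1\le\chi\le N$. For equally weighted paths and cycles, $\chi\le2$.

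### 2.3. Distributed optimization dynamics

We study the absolutely continuous solutions of

$$\dot x_i=\sum_{j\neq i} a_{ij}(t)(x_j-x_i)-s_i(t)\nabla f_i(x_i),\qquad i=1,\dots,N, \tag{2}$$

with locally integrable gains $s_i$. The algorithm of [14] uses a common gain $s_i=s$. Its *average system* is obtained by replacing $L(t)$ with $\bar L$.

Our lower bounds are proved path by path. They therefore cover every rule, adaptive or anticipative, whose realized gains are locally integrable and meet the stated sign condition. When expectations are taken, the gains are assumed to be measurable processes.

Write $X=(x_1^T,\dots,x_N^T)^T$, $F(X)=\sum_if_i(x_i)$ and $\bar x=\frac1N\sum_ix_i$. The disagreement is $\tilde X=\Pi X=X-\mathbf 1\otimes\bar x$. An $N\times N$ matrix acts on $X$ through its Kronecker product with $I_n$.

### 2.4. Preliminary lemmas

The first lemma is standard [13, Theorem 2.1.5].

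**Lemma 2.2.** (Smooth Convexity) If $g$ is convex and $\nabla g$ is $K$-Lipschitz, then

$$\frac1{2K}\|\nabla g(x)-\nabla g(z)\|^2\le g(x)-g(z)-\nabla g(z)^T(x-z)\le\frac K2\|x-z\|^2 .$$

The second follows entry by entry from the Fredholm alternative, since the range of $\mathcal Q$ is $\pi^\perp$.

**Lemma 2.3.** (Poisson Equation) Under Assumption 2.1 there are symmetric matrices $B_1,\dots,B_S$ such that $\sum_lq_{kl}B_l=2(L_k-\bar L)$ for every $k$.

We fix these matrices and a number $\alpha_0>0$ such that

$$\alpha_0\|B_k\|\le\tfrac12,\qquad \alpha_0\|B_kL_k\|\le\tfrac\lambda4,\qquad k=1,\dots,S. \tag{3}$$

Thus $\alpha_0$ depends on the network model, and not on the costs or the horizon.

**Lemma 2.4.** (Linear Asymptotics) Let $g$ be continuous on $[0,\infty)$.

(a) Let $\dot z=-Mz+g$ with $M$ symmetric positive definite. If $tg(t)$ is bounded, so is $tz(t)$. If $tg(t)\to g_\infty$, then $tz(t)\to M^{-1}g_\infty$.

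(b) Let $\dot z=-bz/(t+1)+g$ with $b>1$. If $t^2g(t)$ is bounded, so is $tz(t)$. If $t^2g(t)\to g_\infty$, then $tz(t)\to g_\infty/(b-1)$.

*Proof.* For (a), write $z(t)=e^{-Mt}z(0)+\int_0^te^{-Mr}g(t-r)\,\mathrm dr$. The part with $r>t/2$ is exponentially small, and dominated convergence applies to $t$ times the remaining part. For (b), integrate $\frac{\mathrm d}{\mathrm dt}[(t+1)^bz]=(t+1)^bg$. □

## 3. BARRIER APPROACH TO THE SPEED LIMIT

We first build the instance and its barrier functions. We then show that the average system nearly attains the resulting bound, and finally pass to worst-case rates.

### 3.1. The instance and its invariant region

For $x=(u,y)\in\mathbb R^2$ and $w\in\mathbb R$, let

$$h_w(u,y)=\tfrac12(u-wy)^2-wu,\qquad \nabla h_w=\big(u-w(1+y),\ -wu+w^2y\big)^T .$$

Take a nonzero $v\in\mathbb R^N$ with $\sum_iv_i=0$, and set

$$f_i=h_{v_i},\qquad x_0=(0,y_0),\quad y_0>0,\qquad \nu=\|v\|^2/N. \tag{4}$$

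Then $f=\frac12(u^2+\nu y^2)$ and $x^*=0$. Define

$$\gamma(u)=\sqrt{1+u^2},\qquad \rho(u,y)=1+y-\gamma(u),\qquad \Omega=\{\rho>0\}.$$

The function $\rho$ is concave and $\rho\le y$. The region $\Omega$ is convex, contains $x_0$, and has $x^*$ on its boundary. Substituting $1+y=\rho+\gamma$ and using $\gamma-1\le u^2/\gamma$, we obtain on $\Omega$

$$\begin{aligned}\nabla\rho^T\nabla h_w&=-\frac{u^2}\gamma+\frac{wu\rho}{\gamma}+w^2(\rho+\gamma-1)\\&\le-(1-w^2)\frac{u^2}\gamma+\frac{|wu|\rho}\gamma+w^2\rho .\end{aligned}\tag{5}$$

**Lemma 3.1.** (Invariance) Let $f_i=h_{v_i}$ with $|v_i|\le1$, and let all gains be nonnegative. If all agents of (2) start in $\Omega$, they remain in $\Omega$.

*Proof.* The system is affine, so its solutions are global. As long as all agents lie in $\Omega$, concavity gives

$$\nabla\rho(x_i)^T(x_j-x_i)\ge\rho(x_j)-\rho(x_i)\ge-\rho(x_i),$$

and the right side of (5) is at most $2\rho$. Hence $\frac{\mathrm d}{\mathrm dt}\rho(x_i)\ge-(\sum_ja_{ij}+2s_i)\rho(x_i)$. By Gronwall's inequality no $\rho(x_i)$ reaches zero in finite time. □

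### 3.2. Barrier functions

The next lemma is the core of the paper. Property (ii) removes the gains from the analysis, and property (iii) bounds what one edge can achieve.

**Lemma 3.2.** (Barriers) There are absolute constants $\varepsilon_0\in(0,\frac14]$ and $C_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there are $C^1$ functions $\Phi_w:\Omega\to[0,\infty)$, $|w|\le\varepsilon$, such that

(i) $\Phi_w(0,y)\le1/y$ and $\Phi_w(u,y)\ge(1-\varepsilon)/y-3\varepsilon^{-2}$;

(ii) $\nabla\Phi_w^T\nabla h_w\ge0$ on $\Omega$;

(iii) for all $x,x'\in\Omega$ and $|w|,|w'|\le\varepsilon$,

$$\big(\nabla\Phi_{w'}(x')-\nabla\Phi_w(x)\big)^T(x'-x)\ge-\tfrac14(1+C_0\varepsilon)(w'-w)^2 .$$

*Proof.* Fix a smooth odd function $\eta$ with $0\le\eta'\le1$, $\eta'=1$ on $[-2,2]$, and $\eta'=0$ outside $[-3,3]$. Then $|\eta|\le3$. Below, $C$ and the constants in $O(\cdot)$ depend only on $\eta$, and $\varepsilon_0$ is small in terms of them. Define

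$$\xi=\frac u{\varepsilon\sqrt\rho},\qquad \omega=\frac{\varepsilon\,\eta(\xi)}{\sqrt\rho},\qquad \phi=\frac1\rho-(1+\varepsilon)w\omega,\qquad \Phi_w=\Gamma(\phi),$$

where $\Gamma(z)=(z-\varepsilon^{-2})^2/z$ for $z>\varepsilon^{-2}$ and $\Gamma(z)=0$ otherwise. The function $\Gamma$ has a Lipschitz derivative, and

$$z-2\varepsilon^{-2}\le\Gamma(z)\le\max\{z,0\},\qquad 0\le\Gamma'\le1,\qquad 0\le\Gamma''(z)\le\frac2z\quad(z>\varepsilon^{-2}).$$

*Property (i).* At $u=0$ we have $\phi=1/y$. In general,

$$|\phi-\rho^{-1}|\le6\varepsilon^2\rho^{-1/2}\le\varepsilon\rho^{-1}+9\varepsilon^3. \tag{6}$$

Together with $\rho\le y$ and the bounds on $\Gamma$, this proves (i).

Inequality (6) also shows that $\phi<\varepsilon^{-2}$ whenever $\rho\ge2\varepsilon^2$. So $\nabla\Phi_w$ vanishes there, and all further estimates are needed only for

$$0<\rho<2\varepsilon^2. \tag{7}$$

In this range, (6) gives $\phi=\rho^{-1}(1+O(\varepsilon^3))$.

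We use subscripts $u,\rho$ for partial derivatives in the coordinates $(u,\rho)$. The symbol $\nabla$ still denotes the gradient in $(u,y)$. Direct differentiation gives

$$\omega_u=\frac{\eta'}\rho,\qquad \omega_{uu}=\frac{\eta''}{\varepsilon\rho^{3/2}},\qquad \omega_{u\rho}=-\frac{2\eta'+\xi\eta''}{2\rho^2}, \tag{8}$$

$$\omega_\rho=-\frac{\varepsilon(\eta+\xi\eta')}{2\rho^{3/2}},\qquad \omega_{\rho\rho}=\frac{\varepsilon(3\eta+5\xi\eta'+\xi^2\eta'')}{4\rho^{5/2}}. \tag{9}$$

All the functions of $\xi$ in these numerators are bounded. The quantities in (8) vanish unless $|\xi|\le3$, and in that case $\gamma=1+O(\varepsilon^4)$. By (7) and (9),

$$\theta:=-\rho^2\phi_\rho=1+O(\varepsilon^3).$$

*Property (ii).* The chain rule gives

$$\rho^2\nabla\phi^T\nabla h_w=-\theta\,\nabla\rho^T\nabla h_w+(1+\varepsilon)\eta'\rho\,\big(w^2(1+y)-wu\big).$$

For small $\varepsilon_0$ we have $\theta(1-w^2)\ge\frac34$ and $\theta+(1+\varepsilon)\gamma\eta'\le3$. Hence, by (5) and $y>0$,

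$$\rho^2\nabla\phi^T\nabla h_w\ge\frac{3u^2}{4\gamma}-\frac{3|wu|\rho}\gamma+w^2\rho\big((1+\varepsilon)\eta'-\theta\big).$$

By (7), $3|wu|\rho/\gamma\le u^2/(4\gamma)+18\varepsilon^2w^2\rho$. Also $\theta+18\varepsilon^2\le1+\varepsilon$. Therefore

$$\rho^2\nabla\phi^T\nabla h_w\ge\frac{u^2}{2\gamma}-(1+\varepsilon)(1-\eta')w^2\rho .$$

If $|\xi|\le2$, the last term vanishes. Otherwise $u^2>4\varepsilon^2\rho$. Since $u^2/\gamma$ increases with $|u|$, we then have

$$\frac{u^2}{2\gamma}\ge\frac{2\varepsilon^2\rho}{\sqrt{1+8\varepsilon^4}}\ge(1+\varepsilon)w^2\rho .$$

In both cases $\nabla\phi^T\nabla h_w\ge0$, and (ii) follows from $\Gamma'\ge0$.

*Property (iii).* Put $\Delta x=x'-x=(\Delta u,\Delta y)$ and $\Delta w=w'-w$. Move along $(x+\tau\Delta x,\,w+\tau\Delta w)$, $0\le\tau\le1$. The point stays in $\Omega$ by convexity. Along this segment let

$$D=\nabla\rho^T\Delta x,\qquad G=\nabla\phi^T\Delta x=\phi_\rho D+\phi_u\Delta u .$$

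The left side of (iii) is the increment over $[0,1]$ of the Lipschitz function $\Gamma'(\phi)G$. This function vanishes where $\phi\le\varepsilon^{-2}$, so its derivative is zero almost everywhere on that set. Elsewhere (7) holds, and the derivative equals

$$\Gamma''(\phi)\big(G-(1+\varepsilon)\omega\Delta w\big)G+\Gamma'(\phi)\frac{\mathrm dG}{\mathrm d\tau}. \tag{10}$$

Since $\Gamma''(\phi)=O(\rho)$ and $\omega^2=O(\varepsilon^2/\rho)$, completing the square in $G$ shows that the first term is at least $-C\varepsilon^2(\Delta w)^2$.

For the second term, $\mathrm dD/\mathrm d\tau=-\gamma^{-3}(\Delta u)^2$ yields

$$\begin{aligned}\frac{\mathrm dG}{\mathrm d\tau}={}&\phi_{\rho\rho}D^2+2\phi_{u\rho}D\Delta u+\phi_{uu}(\Delta u)^2-\gamma^{-3}\phi_\rho(\Delta u)^2\\&-(1+\varepsilon)(\omega_\rho D+\omega_u\Delta u)\Delta w .\end{aligned}$$

Set $z_1=\rho^{-3/2}D$ and $z_2=\gamma^{-3/2}\rho^{-1}\Delta u$. By (7)–(9), the four terms in the first line are, in order,

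$$(2+O(\varepsilon^3))z_1^2,\qquad O(\varepsilon^2)z_1z_2,\qquad O(\varepsilon)z_2^2,\qquad \theta z_2^2 .$$

Moreover $|\omega_\rho D|\le C\varepsilon|z_1|$ and $|\omega_u\Delta u|\le(1+C\varepsilon)|z_2|$. With $z=(z_1,z_2)$ and a larger $C$, we conclude that

$$\frac{\mathrm dG}{\mathrm d\tau}\ge(1-C\varepsilon)\|z\|^2-(1+C\varepsilon)\|z\|\,|\Delta w|\ge-\frac{(1+C\varepsilon)^2}{4(1-C\varepsilon)}(\Delta w)^2 .$$

Inserting this in (10), using $0\le\Gamma'\le1$, and integrating proves (iii). □

### 3.3. The speed limit and the average system

Summing the barriers over the agents gives the main result.

**Theorem 3.3.** There is an absolute constant $C_1$ such that the following holds. Consider the instance (4) with $\max_i|v_i|\le\varepsilon\le\varepsilon_0$. For all locally integrable symmetric nonnegative weights, all locally integrable nonnegative gains and all $t\ge0$, the solution of (2) has $y_i(t)>0$ and

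$$\frac1{\bar y(t)}\le\frac1N\sum_{i=1}^N\frac1{y_i(t)}\le(1+C_1\varepsilon)\Big(\frac1{y_0}+\frac3{\varepsilon^2}+\frac1{4N}\int_0^tv^TL(r)v\,\mathrm dr\Big). \tag{11}$$

In particular, $\|\bar x(t)-x^*\|$ is at least the reciprocal of the right side.

*Proof.* By Lemma 3.1 the agents stay in $\Omega$. Let $V=\sum_i\Phi_{v_i}(x_i)$. Using the symmetry of the weights and then (ii) and (iii), we have almost everywhere

$$\begin{aligned}\dot V={}&-\sum_{i<j}a_{ij}\big(\nabla\Phi_{v_i}(x_i)-\nabla\Phi_{v_j}(x_j)\big)^T(x_i-x_j)-\sum_is_i\nabla\Phi_{v_i}(x_i)^T\nabla f_i(x_i)\\ \le{}&\tfrac14(1+C_0\varepsilon)\,v^TL(t)v .\end{aligned}\tag{12}$$

By (i), $V(0)\le N/y_0$ and $V(t)\ge(1-\varepsilon)\sum_i1/y_i(t)-3N\varepsilon^{-2}$. Integrating (12) gives the second inequality in (11). The first is the inequality between the harmonic and arithmetic means. □

We next show that the coefficient $\frac14$ in (11) cannot be lowered, and that the average system is the witness.

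**Theorem 3.4.** Let $\bar L$ be the Laplacian of a connected weighted graph, with second smallest eigenvalue $\lambda$. In (4), let $\bar Lv=\lambda v$ and $\max_i|v_i|\le\varepsilon\le\varepsilon_0$.

(a) If $\frac1t\int_0^tL(r)\,\mathrm dr\to\bar L$, then for all nonnegative gains

$$\liminf_{t\to\infty}\,t\,\|\bar x(t)-x^*\|\ge\frac1{1+C_1\varepsilon}\cdot\frac4{\nu\lambda}.$$

Under Assumption 2.1, the hypothesis holds almost surely for every $\alpha>0$.

(b) The average system with the common gain $s(t)=2/(\nu(t+1))$ satisfies

$$\lim_{t\to\infty}t\,\|\bar x(t)-x^*\|=\frac4{\nu\lambda}.$$

*Proof.* Part (a) follows from (11), the identity $v^T\bar Lv=N\nu\lambda$, and the ergodic theorem.

For (b), note that the blocks $(-v_i,0)$ of $\nabla F(0)$ sum to zero. By monotonicity of $\nabla F$,

$$\frac{\mathrm d}{\mathrm dt}\frac{\|X\|^2}2\le-\lambda\|\tilde X\|^2-s\nabla F(0)^T\tilde X\le\frac{s^2\|\nabla F(0)\|^2}{4\lambda}.$$

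Hence $X$ is bounded. The disagreement and the mean obey

$$\dot{\tilde X}=-\bar L\tilde X-s\Pi\nabla F(X),$$

$$\dot{\bar u}=-s\bar u+\frac sN\sum_iv_i\tilde y_i,\qquad \dot{\bar y}=-s\nu\bar y+\frac sN\sum_i(v_i\tilde u_i-v_i^2\tilde y_i).$$

Lemma 2.4(a), applied on the range of $\Pi$, gives $\tilde X=O(1/t)$. Lemma 2.4(b), with $b=2/\nu$ and $b=2$, then gives $\bar x=O(1/t)$. Thus $\Pi\nabla F(X)\to\nabla F(0)$.

A second use of Lemma 2.4(a) gives $t\tilde u_i\to2v_i/(\nu\lambda)$ and $t\tilde y_i\to0$. Multiplied by $t^2$, the forcing terms of $\bar u$ and $\bar y$ therefore tend to $0$ and $4/(\nu\lambda)$. By Lemma 2.4(b), $t\bar u\to0$ and $t\bar y\to4/(\nu\lambda)$. □

### 3.4. Upper bounds under fast switching

To show that Theorem 3.3 is tight over whole classes of problems, we need upper bounds for the switched system. The argument is a continuous-time version of the descent and consensus recursions of [8], combined with a perturbed Lyapunov function [9]. Put

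$$M_T=\frac{(K\zeta^2R^4)^{1/3}}{(\lambda T)^{2/3}},\qquad M'=\frac{\zeta\sqrt K}{\lambda\mu^{3/2}}\quad(\mu>0).$$

**Theorem 3.5.** Let Assumption 2.1 hold with $\alpha\le\alpha_0$.

(a) If $\lambda T\ge(KR/\zeta)^2$, then the common constant gain $s=\frac1{12}\big(R^2\lambda^2/(K\zeta^2T)\big)^{1/3}$ gives, for every problem in $\mathcal P_0$,

$$\frac1T\int_0^T\mathbb E[f(\bar x(t))-f^*]\,\mathrm dt\le13M_T .$$

(b) If $\mu>0$ and $t_0=72K/(\mu\lambda)$, then the common gain $s(t)=6/(\mu(t+t_0))$ gives, for every problem in $\mathcal P_\mu$,

$$\mathbb E\|\bar x(t)-x^*\|^2\le\frac{R^2t_0^3}{(t+t_0)^3}+\Big(\frac{108M'}{t+t_0}\Big)^2 .$$

*Proof.* Both gains are nonincreasing and at most $\lambda/(12K)$. Let

$$r=\mathbb E\|\bar x-x^*\|^2,\qquad e=\mathbb E[f(\bar x)-f^*],\qquad \delta=\tfrac1N\mathbb E\|\tilde X\|^2 .$$

Convexity and Lemma 2.2 give

$$\nabla f_i(x_i)^T(\bar x-x^*)\ge f_i(\bar x)-f_i(x^*)-\tfrac K2\|x_i-\bar x\|^2.$$

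Since $\dot{\bar x}=-\frac sN\sum_i\nabla f_i(x_i)$, it follows that

$$\dot r\le-2se+Ks\delta. \tag{13}$$

Comparing $\nabla f_i(x_i)$ with $\nabla f_i(\bar x)$ and $\nabla f_i(x^*)$, and using Lemma 2.2 again, we have

$$\tfrac1N\mathbb E\|\nabla F(X)\|^2\le3(K^2\delta+2Ke+\zeta^2). \tag{14}$$

Now let $U(X,k)=\tilde X^T(I+\alpha B_k)\tilde X$. By Lemma 2.3, the generator of $(X(t),\sigma(t/\alpha))$ maps $U$ to

$$-2\tilde X^T(\bar L+\alpha B_kL_k)\tilde X-2s\tilde X^T(I+\alpha B_k)\Pi\nabla F(X).$$

By (3), this is at most

$$-\tfrac32\lambda\|\tilde X\|^2+3s\|\tilde X\|\,\|\nabla F(X)\|\le-\lambda\|\tilde X\|^2+\frac{9s^2}{2\lambda}\|\nabla F(X)\|^2 .$$

On bounded time intervals $X$ is bounded by a deterministic constant, so Dynkin's formula applies. The function $\Upsilon=\mathbb EU/N$ lies between $\delta/2$ and $3\delta/2$. By (14) and $s\le\lambda/(12K)$,

$$\dot\Upsilon\le-\tfrac34\lambda\delta+\frac{27s^2}{2\lambda}(2Ke+\zeta^2).$$

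Set $Z=r+4Ks\Upsilon/\lambda$, so that $Z(0)\le R^2$. Combining the last inequality with (13) and $\dot s\le0$ gives

$$\dot Z\le-s(e+2K\delta)+54K\zeta^2s^3/\lambda^2. \tag{15}$$

In case (a), integration yields

$$\frac1T\int_0^Te\,\mathrm dt\le\frac{R^2}{sT}+\frac{54K\zeta^2s^2}{\lambda^2}\le13M_T.$$

In case (b), $e\ge\mu r/2$ and $4Ks\Upsilon/\lambda\le\delta/2$, so $e+2K\delta\ge\mu Z/2$. Then (15) gives $\frac{\mathrm d}{\mathrm dt}[(t+t_0)^3Z]\le(108M')^2$, and the claim follows by integration. □

### 3.5. Discrete-time dynamics

The barriers also control the implicit discretization

$$x_i^{k+1}=(I+s_i^k\nabla f_i)^{-1}\Big(x_i^k+\sum_{j\ne i}a_{ij}^k(x_j^k-x_i^k)\Big),\qquad x_i^0=x_0. \tag{16}$$

Let $L^k$ be the Laplacian of the weights $a_{ij}^k$.

**Theorem 3.6.** Consider the instance of Theorem 3.3. Suppose that $s_i^k\ge0$, $a_{ij}^k=a_{ji}^k\ge0$ and $\sum_{j\ne i}a_{ij}^k\le\frac14$. Then the iterates of (16) have $y_i^k>0$ and

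$$\frac1N\sum_{i=1}^N\frac1{y_i^k}\le(1+C_1\varepsilon)\Big(\frac1{y_0}+\frac3{\varepsilon^2}+\frac{\ln2}{2N}\sum_{l<k}v^TL^lv\Big).$$

*Proof.* Each $\Phi_w$ is convex, by (iii) with $w=w'$. The mixed point in (16) is a convex combination of $x_i$ and the points $\frac34x_i+\frac14x_j$, the latter having weights $4a_{ij}$. In particular it lies in $\Omega$.

The pair $(\frac34x_i+\frac14x_j,\ \frac14x_i+\frac34x_j)$ results from running (2) on a single edge of weight one, with zero gains, for time $\frac12\ln2$. By (12), this raises $\Phi_{v_i}+\Phi_{v_j}$ by at most $\frac{\ln2}8(1+C_0\varepsilon)(v_i-v_j)^2$. By convexity, the mixing step thus raises $V$ by at most $\frac{\ln2}2(1+C_0\varepsilon)v^TL^kv$.

Let $S_t$ be the gradient flow of $f_i$. Since $\nabla f_i$ is affine, integration by parts gives

$$(I+s\nabla f_i)^{-1}(x)=\int_0^\infty e^{-t}S_{st}(x)\,\mathrm dt .$$

The flow preserves $\Omega$ and does not increase $\Phi_{v_i}$. By Jensen's inequality, the proximal step has the same two properties. Property (i) completes the proof as before. □

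### 3.6. Results and concluding remarks

Rescaling the instance and comparing with Theorem 3.5 gives the worst-case rates.

**Theorem 3.7.** There are absolute constants $c,C>0$ such that the following holds under Assumption 2.1.

(a) Let $\lambda T\ge\max\{(KR/\zeta)^2,\ C\chi^{3/2}\zeta/(KR)\}$. There is a planar quadratic problem in $\mathcal P_0$, depending on $T$, such that for every $\alpha>0$ and all nonnegative gains,

$$\mathbb E\min_{t\le T}\,[f(\bar x(t))-f^*]\ge cM_T .$$

(b) Let $\mu>0$ and $K/\mu\ge C\chi$. There is a planar quadratic problem in $\mathcal P_\mu$ such that for every $\alpha>0$ and all nonnegative gains,

$$\mathbb E\|\bar x(t)-x^*\|\ge\frac{cM'}t\qquad\text{for all }t\ge\max\Big\{\frac K{\mu\lambda},\frac{M'}R\Big\}.$$

If $\alpha\le\alpha_0$, the deterministic common gains of Theorem 3.5 attain (a), and attain (b) as $t\to\infty$, up to absolute constants on the whole respective class.

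*Proof.* Let $0<\nu\le\varepsilon_0^2/\chi$. By the definition of $\chi$, there is $v$ with $\bar Lv=\lambda v$, $\|v\|^2=N\nu$ and $\max_i|v_i|\le\varepsilon_0$. Set

$$\beta=\frac{2\zeta}{K\sqrt\nu},\qquad f_i(x)=\frac K2\beta^2h_{v_i}(x/\beta),\qquad x_0=(0,R).$$

The Hessian of $f_i$ has norm $\frac K2(1+v_i^2)\le K$. Also $f=\frac K4(u^2+\nu y^2)$ and $\frac1N\sum_i\|\nabla f_i(0)\|^2=\zeta^2$. So the problem belongs to $\mathcal P_{K\nu/2}\subset\mathcal P_0$.

The states $x_i/\beta$ solve (2) for the instance (4), with gains $Ks_i/2$ and $y_0=R/\beta$. Apply (11) with $\varepsilon=\varepsilon_0$, and enlarge the integral to $[0,T]$. By stationarity its expectation is $N\nu\lambda T$. Jensen's inequality then gives an absolute $c_1>0$ such that

$$\mathbb E\min_{t\le T}\bar y(t)\ge\frac{c_1\beta}{\nu\lambda T}\qquad\text{whenever }\ \nu\lambda T\ge\max\{1,\beta/R\}. \tag{17}$$

For (a), take $\nu=(2\zeta/(KR\lambda T))^{2/3}$, so that $\nu\lambda T=\beta/R$. With $C=2\varepsilon_0^{-3}$, the two conditions on $T$ give $\nu\lambda T\ge1$ and $\nu\le\varepsilon_0^2/\chi$. By (17) and Jensen's inequality, the expected minimal gap is at least $\frac K4\nu c_1^2R^2=2^{-4/3}c_1^2M_T$.

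For (b), take $\nu=2\mu/K$, which is at most $\varepsilon_0^2/\chi$. Then $\beta/(\nu\lambda)=M'/\sqrt2$, and (17) applies with $T=t$.

The last assertion follows from Theorem 3.5, since a minimum over time is at most the time average. □

**Remark 3.8.** Theorem 3.3 quantifies the price of the first-order structure recommended in [14, Remark 3.8]. On a fixed connected undirected graph, the second-order algorithm of [4, 16] converges to the minimizer. For the costs (4) it is an affine time-invariant system, so it converges exponentially. The dynamics (2) on the same graph cannot beat order $1/t$ with any nonnegative gains.

The proof of [14, Theorem 3.5] contains an estimate that is exponential in $\int s$. That estimate uses $\nabla f_i(x^*)=0$ for every $i$, which fails for (4), and we do not use it.

**Remark 3.9.** The speed limit fails for the explicit Euler scheme

$$X^{k+1}=X^k-LX^k-s^k\nabla F(X^k).$$

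Take a problem in $\mathcal P_\mu$ with $\mu>0$, and a fixed connected graph with weights as in Theorem 3.6. Following the idea of [2], let $s^k=1/K$ when $k$ is a square and $s^k=0$ otherwise. Let $r_j$ and $d_j$ be the values of $\|\bar x-x^*\|$ and $\|\tilde X\|$ at $k=j^2$. Then

$$r_{j+1}\le(1-\mu/K)r_j+d_j,\qquad d_{j+1}\le C'(1-\lambda)^{2j}(1+r_j+d_j),$$

with $C'$ depending on the problem. Both sequences decay geometrically, so the error is $O(e^{-c'\sqrt k})$ for some $c'>0$. With optimized gains, the continuous-time model and its explicit discretization therefore have different rates.

## 4. AN EXAMPLE WITH GAINS OF EITHER SIGN

The proof of Theorem 3.3 uses $s_i\ge0$. For two agents, a different instance removes this restriction and gives the exact asymptotic constant. With $x=(p,q)$, take

$$f_1=\tfrac13|p|^3-q,\qquad f_2=\tfrac13|q|^3-p,\qquad x_0=(2,2). \tag{18}$$

These costs are convex with locally Lipschitz gradients, and the unique minimizer is $x^*=(1,1)$. Write $a=a_{12}$ and

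$$\tau(t)=\frac83+\int_0^ta(r)\,\mathrm dr .$$

**Theorem 4.1.** For the problem (18), any locally integrable weight $a\ge0$, and arbitrary real locally integrable gains $s_1,s_2$, the solution of (2) satisfies

$$\|\bar x(t)-x^*\|\ge\frac{2\sqrt2}{\tau(t)}$$

as long as it exists. If $\tau(t)\to\infty$, there is a common nonnegative gain for which $\tau(t)\|\bar x(t)-x^*\|\to2\sqrt2$. For constant $a>0$, this gain is positive and asymptotic to $2/t$.

*Proof.* Let

$$A=q_1-\frac1{p_1},\qquad B=p_2-\frac1{q_2},\qquad d=1-\frac1{p_1q_2}.$$

While $p_1,q_2>0$, we have $\dot p_1=a(p_2-p_1)-s_1p_1^2$ and $\dot q_1=a(q_2-q_1)+s_1$. The second agent obeys the symmetric equations. The gains cancel in $\dot A$ and $\dot B$:

$$\dot A=a\Big(-A+\frac B{p_1^2}+q_2d^2\Big),\qquad \dot B=a\Big(-B+\frac A{q_2^2}+p_1d^2\Big). \tag{19}$$

The four quantities $p_1,q_2,A,B$ are initially positive. As long as they are positive, $\dot A\ge-aA$, $\dot B\ge-aB$, $1/p_1<q_1$ and $1/q_2<p_2$. Hence none of them reaches zero within the interval of existence.

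Put $W=AB$. By (19) and the arithmetic–geometric mean inequality,

$$\dot W\ge2a\big(-Wd+\sqrt{p_1q_2W}\,d^2\big).$$

If $d\le0$, the right side is nonnegative. If $d>0$, then $p_1q_2>1$, and completing the square in $d$ bounds the right side below by $-\frac a2W^{3/2}$. In both cases $\frac{\mathrm d}{\mathrm dt}W^{-1/2}\le a/4$. Since $W(0)^{-1/2}=2/3$, we get $\sqrt W\ge4/\tau$.

Finally, $p_1+q_1\ge2+A$ and $p_2+q_2\ge2+B$. Therefore

$$\sqrt2\,\|\bar x-x^*\|\ge\bar p+\bar q-2\ge\frac{A+B}2\ge\frac4\tau .$$

To attain this bound asymptotically, define for $\tau\ge8/3$

$$m=\Big(1-\frac2\tau\Big)^{-1/2},\qquad \hat A=\frac1{\tau^2}\Big(\frac{32}3+4\int_{8/3}^\tau m\Big),\qquad \hat s=\frac{\hat A-2m/\tau-m'}{m^2}.$$

Set $p_1=q_2=m$, $q_1=p_2=\hat A+1/m$ and $s_1=s_2=a\hat s$, with $m,\hat A,\hat s$ evaluated at $\tau(t)$. Both agents start at $(2,2)$, and $d=2/\tau$. The equations for $p_1$ and $q_2$ hold by the definition of $\hat s$. Equations (19) reduce to $(\tau^2\hat A)'=4m$, which also holds. So this is the solution of (2).

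The function $\tau^2\hat A-2m\tau$ vanishes at $8/3$. Its derivative $2m-2m'\tau$ is positive because $m'<0$. Hence $\hat s>0$.

As $\tau\to\infty$, we have $\tau\hat A\to4$, $\tau\hat s\to2$ and $m+1/m-2=O(\tau^{-2})$. Since $\bar p=\bar q=\frac12(\hat A+m+1/m)$, it follows that $\tau\|\bar x-x^*\|\to2\sqrt2$. □

Thus, on the problem (18), the average system with a suitable gain asymptotic to $2/t$ is asymptotically optimal among all gains and all switching signals with the same positive long-run mean. We do not know whether Theorem 3.3 has a counterpart for gains of either sign on general networks with three or more agents.
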